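# Escaping In-context Sub-$n$-grams with Transformers: No New Head Is Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context $n$-grams pause at $k$-gram estimators with $k<n$. Varre, Yüce and Flammarion (2025) showed that these estimators are near-stationary points of a simplified two-layer model. Their $k$-gram uses $k-1$ first-layer heads, and the next stage uses one more. We ask whether the additional head is needed. In the same model, for long sequences, we construct a continuous path from every $k$-gram with $k\ge2$ to within $\varepsilon$ of the Bayes risk. Along it, no head is activated and the loss never rises by more than $\varepsilon$. The reason is that the rows of a first-layer attention matrix act like the hidden units of a wide network. We then determine which restrictions on attention create an obstruction. With a fixed attention window, such paths exist exactly when $k\ge3$. With translation-invariant attention they exist for no $k<n$, since exactly $n-1$ heads are then needed to approach the Bayes risk.

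## 1. Introduction

In-context learning often appears in stages separated by long plateaus. For in-context $n$-grams the stages can be identified: the transformer behaves like a unigram estimator, then like a bigram estimator, and so on (Edelman et al., 2024).

Varre et al. (2025) relate these plateaus to the loss landscape. In their simplified transformer, the $k$-gram estimator is represented by a point $\theta_*^k$ at which head $l$ copies the token at lag $l$ for $l<k$, and the other heads are deactivated. They prove that $\theta^k_*$ is near-stationary. Since each lag has its own head, it is tempting to regard each plateau as the limit of what the active heads can do. This leads to the question:

> *Must a transformer recruit a new head in order to descend from a sub-$n$-gram?*

The answer depends on a feature of their model that the points $\theta_*^k$ do not use. Each first-layer head is a free $T\times T$ matrix, so different positions may attend to different lags. Our contributions are the following.

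- In Section 3, we describe the long-sequence loss through the distribution of first-layer rows, and give a sufficient condition for a descent path to exist.
- In Section 4.1, we show that two periodic heads estimate an $n$-gram of any order, with excess loss $O(1/T)$ for kernels bounded away from zero.
- In Section 4.2, we prove that every $k$-gram with $k\ge2$ can descend to the Bayes risk using its own heads. We also determine for which $k$ this remains true under bounded-window and translation-invariant attention.

### 1.1 Related Work

**In-context $n$-grams.** Constructions with one head per lag appear in Nichani et al. (2024), Rajaraman et al. (2024) and Varre et al. (2025). D'Angelo et al. (2026) identify the smoothed estimators that this circuit computes at finite scale. Chen et al. (2024) and Yüksel et al. (2026) study how heads specialize during training.

**Number of heads.** Rajaraman et al. (2024) represent the $n$-gram estimator with three single-head layers, and Ekbote et al. (2025) with two. Both encode a history with geometric attention weights, an idea we reuse, and both apply layer normalization to this code. In our model, keys and queries are linear in the tokens. Rajaraman et al. also prove, under an assumption on the attention patterns, a trade-off between depth and heads for attention-only networks that implement a higher-order induction head. Our lower bounds concern the loss itself, whatever the mechanism. Proposition 4.1 shows why this matters: attending to a fraction of the matching positions is enough for a small loss.

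**Descent paths.** Fukumizu and Amari (2000) relate plateaus to optima of smaller networks embedded in larger ones. Freeman and Bruna (2017) and Venturi et al. (2019) show that width removes barriers and spurious valleys, and Chizat and Bach (2018) exploit convexity in the distribution of hidden units. We transfer this viewpoint to a network with a fixed number of heads, where the sequence length supplies the width.

## 2. Problem Setting

**Notation.** The vocabulary is $[S]=\{1,\dots,S\}$ with $S\ge2$, and $e_a$ is the one-hot vector of token $a$. We take $n\ge3$ and set $d=n-1$. Histories are listed with the most recent token first.

### 2.1 In-context $n$-grams

A kernel $P$ assigns a positive probability $P(a\mid x)$ to each token $a$ and history $x\in[S]^d$. Its smallest entry is $P_{\min}$. We draw $P$ from a prior $\mathcal P$, and then draw a stationary sequence $z_1,\dots,z_{T+1}$ from $P$. We assume $\mathbb E\log(1/P_{\min})<\infty$. For the lower bounds we also assume that every nonempty open set of kernels has positive prior mass. Independent Dirichlet rows satisfy both assumptions.

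Write $X_h=z_{T+1-h}$, so that $X_0$ is the token to be predicted. Define
$$H_k=-\mathbb E\log \Pr\nolimits_P(X_0\mid X_{1:k-1}),\qquad H=H_n .$$
Thus $H_k$ is the height of the $k$-gram plateau, and $H$ is the Bayes risk for infinitely long sequences. We abbreviate $P(\cdot\mid X_{1:d})$ to $P(\cdot\mid X)$.

### 2.2 The Simplified Transformer

We use the model of Varre et al. (2025), with one-hot embeddings and $m$ active heads. Head $l$ has a causal row-stochastic attention matrix $A^l$ that does not depend on the input. The first layer outputs $r_i=(r_i^0,\dots,r_i^m)$, where
$$r_i^0=e_{z_i},\qquad r_i^l=\sum_{j\le i}A^l_{ij}e_{z_j}.$$
The second layer has a query-key matrix $M=Q^\top K$ and predicts
$$p_\theta=\sum_{i\le T}\operatorname{softmax}_i\big(r_T^\top Mr_i\big)\,e_{z_i}.$$
First-layer value matrices can be absorbed into $M$. We call the blocks $(u_0,\dots,u_m)=M^\top r_T$ the *queries*. They are arbitrary linear functions of $r_T$ with values in $\mathbb R^S$. We allow zero entries in $A^l$, as limits of softmax weights. A lag that would fall before the start of the sequence points to $z_1$.

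The point $\theta_*^k$ at scale $c$ has $m=k-1$. Head $l$ has logit $c$ at lag $l$ and logit $0$ elsewhere, and the queries are $u_0=0$ and $u_l=c\,r_T^{l-1}$.

The model gives probability zero to tokens absent from its input, so we use the smoothed cross-entropy
$$L_T(\theta)=-\mathbb E\log\big(p_\theta[X_0]+1/T\big).$$
It satisfies $L_T\ge H-S/T$.

**Definition 2.1.** A continuous path indexed by $t\in[0,1]$ is an *$\varepsilon$-descent* if its loss $\ell(t)$ satisfies $\ell(1)\le H+\varepsilon$, and $\ell(t')\le \ell(t)+\varepsilon$ whenever $t\le t'$.

## 3. A Sufficient Descent Condition for Long Sequences

A *pattern* $\alpha=(\alpha^1,\dots,\alpha^m)$ specifies one row of each head. Here $\alpha^l$ is a finitely supported probability vector on the lags $0,1,2,\dots$. A *profile* $\Theta=(M,\beta,\mu)$ consists of a matrix $M$, a pattern $\beta$ for the last position, and a finitely supported distribution $\mu$ of patterns for the other positions.

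The profile has *window* $W$ if no lag exceeds $W$. It is *translation-invariant* if $\mu$ is a point mass; we allow any $\beta$ in this case too. The $k$-gram profile $\Theta_c^k$ has $\alpha^l=\beta^l=\delta_l$, $u_0=0$ and $u_l=c\,e_{X_l}$.

To *realize* a profile at length $T$, divide $[0,1]$ into intervals of lengths $\mu(\alpha)$, labelled by their patterns. Row $i<T$ is the average of the labels over $[(i-1)/T,i/T]$, and row $T$ is $\beta$.

A path of profiles varies $M$, $\beta$, finitely many patterns and their frequencies continuously, within some finite window. It may also add patterns of frequency zero or split a pattern into identical copies. Its realization is a continuous path of transformers.

The queries depend on finitely many of the last tokens, which we denote by $X=(X_1,X_2,\dots)$. A key with pattern $\alpha$, token $y_0$ and history $(y_1,y_2,\dots)$ has score
$$s_\alpha(y)=u_0[y_0]+\sum_{l=1}^m\sum_{h\ge0}\alpha_h^l\,u_l[y_h].$$
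Given $P$, let $Y=(Y_0,Y_1,\dots)$ be an independent stationary sequence read backwards. For fixed $(X,P)$, put
$$N_\alpha[a]=\mathbb E_Y\big[\mathbb 1\{Y_0=a\}e^{s_\alpha(Y)}\big],\qquad N=\sum_\alpha\mu(\alpha)N_\alpha,\qquad q=\frac{N}{\|N\|_1}.$$
The loss of the profile is
$$L(\Theta)=-\mathbb E\log q[X_0]=H+\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,q\big).$$

**Lemma 3.1.** *Along any path of profiles, the loss $L_T$ of the realization converges uniformly to $L$ as $T\to\infty$.*

The proof is in Appendix B. The numerator $N$ is linear in $\mu$, which gives the following condition.

**Proposition 3.2.** *Let $\Theta=(M,\beta,\mu)$ and $\Theta'=(M,\beta,\mu')$ satisfy $L(\Theta')\le H+\varepsilon$. Then the path $\mu_t=(1-t)\mu+t\mu'$ is an $\varepsilon$-descent.*

*Proof.* Fix $(X,P)$. The prediction at time $t$ is $(1-\lambda_t)q+\lambda_tq'$, where
$$\lambda_t=\frac{t\|N'\|_1}{(1-t)\|N\|_1+t\|N'\|_1}$$
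increases with $t$. The function $f(\lambda)=\mathrm{KL}(P(\cdot\mid X)\,\|\,(1-\lambda)q+\lambda q')$ is convex and nonnegative. For $t\le t'$ we therefore have
$$f(\lambda_{t'})\le\max\{f(\lambda_t),f(1)\}\le f(\lambda_t)+f(1).$$
Take expectations. ∎

It therefore suffices to move the queries, at almost constant loss, until *some* distribution of rows predicts well with them.

## 4. Descending from Sub-$n$-grams Through the Loss Landscape

We first give an explicit construction that shows what position-dependent rows can do. We then state the main theorem.

### 4.1 Representing $n$-grams with Two Heads

Let $\gamma_h=3^{-h}/\sum_{j=1}^d3^{-j}$. Let $\prec_i$ run periodically through the $d!$ linear orders on the lags $\{1,\dots,d\}$. At position $i$, the two heads put the following weights on lag $h\in\{1,\dots,d\}$:
$$\alpha^1_h=\gamma_h,\qquad \alpha^2_h=\gamma_h\Big(\gamma_h+2\sum_{h':\,h\prec_i h'}\gamma_{h'}\Big).$$
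Both vectors sum to one. The queries are
$$u_0=0,\qquad u_1[a]=2c\sum_{h=1}^{d+1}\gamma_h\min(X_h,a),\qquad u_2[a]=-ca .$$
They are linear in $r_T$, because $\sum_{h\le d+1}\gamma_he_{X_h}=\gamma_1r_T^0+r_T^1/3$.

**Proposition 4.1.** *A key at position $i$ with history $y\in[S]^d$ attains the largest possible score if and only if $y=X_{1:d}$ and $y$ is nondecreasing along $\prec_i$. Every other score is smaller by at least $9^{-d}c$. If $P_{\min}\ge\rho>0$ almost surely and $c\ge2\cdot9^d\log T$, then $L_T\le H+C/T$, where $C$ depends only on $n$, $S$ and $\rho$.*

The network counts over a periodic subset of the matching positions, whose density is at least $1/d!$. At positions whose order sorts the history, the second head computes the squared norm of a geometric code of that history. This replaces the layer normalization of earlier constructions. The weights $\alpha^2$ are the greedy vertices, in the sense of Edmonds (1970), for the submodular function $I\mapsto1-(1-\sum_{h\in I}\gamma_h)^2$. The proof is in Appendix C.

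### 4.2 Sub-$n$-grams Descend Without a New Head

We say that the $k$-gram *descends within* a class of profiles if, for every $\varepsilon>0$ and all sufficiently large $c$, there is an $\varepsilon$-descent from $\Theta_c^k$ that stays in the class and uses only $k-1$ heads.

**Theorem 4.2.** *Let $2\le k\le n$.*

*(a) The $k$-gram descends within the class of all profiles.*

*(b) For any fixed $W\ge n+1$, it descends within the profiles of window $W$ if and only if $k\ge3$.*

*(c) It descends within the translation-invariant profiles, of arbitrary window, if and only if $k=n$.*

*In each negative case there is $\delta>0$ such that every profile in the class with $k-1$ heads has $L\ge H+\delta$.*

In particular, the least number of heads for which $\inf L=H$ is as follows.

| First-layer rows | Fixed window | Arbitrary window |
|---|---|---|
| Translation-invariant | $n-1$ | $n-1$ |
| Position-dependent | $2$ | $1$ |

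Part (a) carries over to the near-stationary points themselves, including their regime $c=\Theta(T)$.

**Corollary 4.3.** *Let $2\le k\le n$ and $\varepsilon>0$. For all sufficiently large $T$ and every $c\ge2\log T$, there is an $\varepsilon$-descent of $L_T$ that starts at $\theta_*^k$, has finite parameters, and leaves all deactivated heads unchanged.*

### 4.3 Proof Sketch

For part (b), the queries of two heads associate a line with each token. A pattern evaluates these lines at one point for each lag. We deform the lines, without disturbing the $k$-gram, until every token is on top somewhere. Each history can then be recognized by a pattern of its own. Two further lags let the query select the correct pattern, and Proposition 3.2 completes the path.

Part (a) needs a different mechanism, because a single head prefers the same token at every lag. We first split each row into copies that specialize in different output tokens, leaving the total prediction unchanged. We then let the rows attend to distant blocks of the sequence. Each block multiplies the weight of the row by a Laplace transform of the stationary law. Finitely many of these transforms determine both $P$ and $X$. By choosing row frequencies as the coefficients of a Bernstein polynomial, we make the total weight on token $a$ approximate $P(a\mid X)$. This step is related to the universality of ratios of posynomials (Calafiore et al., 2020).

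For the negative statements, we find a history that the available patterns cannot prefer to all its competitors. We then exhibit two open sets of kernels on which the prediction cannot be simultaneously accurate. The full proofs are in Appendices D–F.

### 4.4 Extensions and Perspectives

**Other starting points.** Call a head *unused* if $M$ reads it neither as a key nor as a query. The proof of part (a) also shows that a single unused head removes all barriers.

**Theorem 4.4.** *For every $\varepsilon>0$, every profile with an unused head is the starting point of an $\varepsilon$-descent.*

**The number of distinct rows.** Proposition 4.1 uses $d!$ patterns. For its window, exponentially many are unavoidable.

**Proposition 4.5.** *If profiles with $m$ heads, window $d$ and at most $p$ patterns have $\inf L=H$, then*
$$p\ \ge\ 2^{d-1}\Big/\sum_{i<m}\binom{d-1}{i}.$$
*For two heads this gives $p\ge2^{d-1}/d$.*

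**Limitations.** We prove that descent paths exist, and make no claim that gradient methods find them. The paths in Theorem 4.2 may need very long sequences and large weights, which we do not quantify. They also use a special last row, as Varre et al. do for non-contiguous histories, so they concern the loss at a fixed length. Proposition 4.1 needs no special last row. The lower bounds take $T\to\infty$ for each profile before optimizing over profiles.

## 5. Conclusion

In the simplified transformer on long sequences, the $k$-gram plateaus with $k\ge2$ are caused neither by a shortage of active heads nor by a barrier in the loss. One head per lag is necessary when attention is translation-invariant, but not otherwise. An account of why training assigns one head to each lag must therefore use more than the long-sequence capacity of the model, such as the finite sequence length or a bias of the optimizer toward translation-invariant rows.

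## A. Supporting Lemmas

Throughout the appendices it suffices to construct $C\varepsilon$-descents with an absolute constant $C$.

**Mixing.** The chain of histories has $d$-step transition probabilities at least $P_{\min}^d$. By Doeblin's theorem it converges geometrically to its positive stationary law. Hence, for each compact set $\mathcal K$ of positive kernels, there is $\psi(g)\to0$ such that, for large $g$,
$$e^{-\psi(g)}\,\mathbb Ef\,\mathbb Ef'\le\mathbb E[ff']\le e^{\psi(g)}\,\mathbb Ef\,\mathbb Ef'. \tag{1}$$
This holds for all $P\in\mathcal K$, all $j$, and all nonnegative functions $f$ of $Y_{0:j}$ and $f'$ of $(Y_{j+g},Y_{j+g+1},\dots)$.

**Two bounds on the prediction.** If all scores change by at most $\delta$, then $\log q$, $L$ and $L_T$ change by at most $2\delta$.

Next, let $\bar u_\alpha=u_0+\sum_l\alpha^l_0u_l$ be the lag-zero part of the score. Then
$$N_\alpha[a]=e^{\bar u_\alpha[a]}\,\mathbb E\big[P(a\mid Y_{1:d})\,g_\alpha(Y_1,Y_2,\dots)\big]$$
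for a positive function $g_\alpha$ that does not depend on $a$. If the entries of each $\bar u_\alpha$ differ by at most $B_0$, it follows that
$$q[a]\ge e^{-B_0}P_{\min}. \tag{2}$$
By the assumption on the prior, (2) gives an integrable bound on $-\log q$. This bound does not depend on the weights at positive lags.

**Lemma A.1 (Encoding the context).** *For $X\in[S]^j$, let $\tau(X)=1+\sum_{h\le j}S^{-h-1}(X_h-1)$.*

*(i) If $M$ does not read $r_T^l$ as a query, then $\beta^l$ can be moved, without changing $q$, so that $\tau(X)$ becomes a linear function of $r_T^l$.*

*(ii) Let $\Delta_0$ be any real function of $X$, and let $\iota(X)$ be an integer with $0<|\iota(X)|<S$. Then $\Delta_0+\eta\,\tau\iota$ is injective for all but finitely many $\eta$.*

*Proof.* For (i), give lag $h-1$ a weight proportional to $S^{-h}$. Constants are linear in $r_T^l$, since its coordinates sum to one.

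For (ii), note that $\tau$ is injective with values in $[1,1+1/S)$. Rounding $\tau\iota$ toward zero gives $\iota$, so $\tau\iota$ determines $X$. Distinct values of $X$ thus give affine functions of $\eta$ with distinct slopes. ∎

## B. From Profiles to Finite Sequences

We first establish uniform integrability. Consider the $T'=T+2-n$ successive words of length $n$ in $z_1,\dots,z_{T+1}$. Let $R_i$ count the occurrences of the $i$-th word among the first $i$ words, and let $R=R_{T'}$.

Grouping equal words and applying Cauchy–Schwarz gives $\sum_iR_i^{-1/2}\le2\sqrt{S^nT'}$. By stationarity, $R$ stochastically dominates each $R_i$. Hence $\mathbb ER^{-1/2}\le2\sqrt{S^n/T'}$. Suppose that a sequence of networks satisfies
$$p_\theta[X_0]+1/T\ge\kappa R/T \tag{3}$$
for a constant $\kappa>0$. Then the losses $\ell=-\log(p_\theta[X_0]+1/T)$ are at least $-\log 2$, and $\mathbb Ee^{\ell/2}$ is bounded. They are therefore uniformly integrable.

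**Proof of Lemma 3.1.** Let $t_T\to t$. On all but $o(T)$ rows, the scores of the realization of $\Theta(t_T)$ differ by $o(1)$ from those of the corresponding pattern of $\Theta(t)$. All scores are uniformly bounded.

Fix $P$ and one of the finitely many values of the query. The ergodic theorem, applied on each interval of rows, shows that the softmax numerator divided by $T$ converges in probability to $N$. Thus $p_\theta-q\to0$ in probability.

Bounded scores also give (3), so $L_T\to L(\Theta(t))$. The function $t\mapsto L(\Theta(t))$ is continuous by (2) and dominated convergence. Compactness of $[0,1]$ now gives uniform convergence. ∎

**Proof of Corollary 4.3.** First move the attention matrices of $\theta_*^k$ linearly to their hard versions. This changes the scores by $O(cTe^{-c})$, which tends to zero uniformly over $c\ge2\log T$. We arrive at the realization of $\Theta_c^k$.

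In this network, every position whose $(k-1)$-history matches $X_{1:k-1}$ has maximal score, and hence attention at least $1/T$. So (3) holds with $\kappa=1$. Other scores are smaller by at least $c$. Along any sequence with $T,c\to\infty$, we therefore have $p_\theta-\Pr_P(\cdot\mid X_{1:k-1})\to0$ in probability, and $L_T\to H_k$.

Consequently there is $c_0$ such that $|L_T-H_k|\le\varepsilon$ at all scales $c\ge c_0$, for all large $T$. Lower the scale to $c_0$. Then follow the realization of the path in Theorem 4.2(a), whose loss is controlled by Lemma 3.1.

To obtain finite logits, replace $A(t)$ by $(1-\eta)A(t)+\eta A(0)$. This preserves the starting point. For fixed $T$ and $c$, and small $\eta$, it changes the loss by at most $\varepsilon$ along the path.

Finally, at $\theta_*^k$ the matrix $K$ is $\sqrt c$ times the projection onto blocks $1,\dots,k-1$, and $Q$ maps into these blocks. Raising block $0$ of $K$ to $\sqrt c\,I$ leaves $M$ unchanged. After this, any path of matrices $M$ on the active blocks is obtained by varying $Q$. ∎

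## C. Proof of the Two-Head Representation

**Scores.** For $y\in[S]^d$, define $g_y\in\mathbb R^S$ by $g_y[j]=\sum_{h\le d}\gamma_h\mathbb 1\{y_h\ge j\}$. Then
$$\langle g_x,g_y\rangle=\sum_{h,h'\le d}\gamma_h\gamma_{h'}\min(x_h,y_{h'}).$$
At a position with order $\prec$, this gives
$$\sum_h\alpha^2_hy_h=\sum_h\gamma_h^2y_h+2\sum_{h\prec h'}\gamma_h\gamma_{h'}y_h=\|g_y\|^2+D_\prec(y),$$
where $D_\prec(y)=2\sum_{h\prec h'}\gamma_h\gamma_{h'}(y_h-y_{h'})_+$.

Put $x=X_{1:d}$, $v=g_y-g_x$ and $b[j]=\gamma_{d+1}\mathbb 1\{X_{d+1}\ge j\}$. The score divided by $c$ is
$$2\langle g_x+b,g_y\rangle-\|g_y\|^2-D_\prec(y)=\mathrm{const}(X)-\sum_jv[j]\big(v[j]-2b[j]\big)-D_\prec(y).$$
Each $v[j]$ has the form $\gamma_d\sum_h3^{d-h}\epsilon_h$ with $\epsilon_h\in\{0,\pm1\}$. It is an integer multiple of $\gamma_d$, and it vanishes only if every $\epsilon_h$ does. Hence $v=0$ only if $y=x$.

Since $0\le b[j]\le\gamma_d/3$, each nonzero $v[j]$ contributes at least $\gamma_d^2/3$ to the sum. The term $D_\prec(y)$ is zero if $y$ is nondecreasing along $\prec$, and at least $2\gamma_d^2$ otherwise. As $\gamma_d\ge2\cdot3^{-d}$, the claims about the scores follow.

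**Loss.** For each $x\in[S]^d$, let $n_x$ count the positions $d<i\le T$ whose history is $x$ and whose order sorts $x$. Let $n_{x,a}$ count those among them with $z_i=a$.

The positions whose order sorts $x$ include a residue class modulo $d!$. Their histories in this class are disjoint, and each equals $x$ with probability at least $\rho^d$ given the earlier ones. Thus, for some $\kappa>0$, all $n_x\ge\kappa T$ outside an event of probability $e^{-\Omega(T)}$.

Normalize the maximal softmax weight to one. The keys not counted by $n_{X_{1:d}}$ have total weight at most $d+T\cdot T^{-2}\le d+1$. Outside the exceptional event,
$$|p_\theta[a]-P(a\mid X)|\le\frac{Z+d+1}{\kappa T},\qquad Z=\sum_{x,a}\big|n_{x,a}-P(a\mid x)n_x\big| .$$
Each difference in $Z$ is a martingale with increments bounded by one, so $\mathbb EZ^2=O(T)$. By Azuma's inequality, the displayed bound is at most $\rho/2$ outside a further event of probability $e^{-\Omega(T)}$.

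Off both events, $\mathrm{KL}(P(\cdot\mid X)\|p_\theta)\le(2/\rho)\|p_\theta-P(\cdot\mid X)\|_2^2$. On them, the loss is at most $\log T$. Hence $L_T\le H+O(1/T)$. ∎

## D. Descent with a Single Head

We prove Theorems 4.2(a) and 4.4 together. In both cases, after relabelling heads, the starting profile has two properties:

- $u_1$ is a function of $r_T^0=e_{X_1}$ alone;
- some block $r_T^l$ with $l\ge1$ is not read as a query.

For the $k$-gram, take $l=k-1$. Let $W\ge d$ be a window for the starting profile, and let $X=X_{1:W+1}$.

Apply Lemma A.1(i). Then perturb $u_1$, still as a function of $X_1$, so that its $S$ entries are distinct for every $X_1$. A small enough perturbation changes the loss by at most $\varepsilon$. Write
$$w=u_1-\max_au_1[a].$$

### D.1 Removing the Normalization

In a *relaxed profile*, each $\alpha^1$ may be any finitely supported nonnegative vector, and it contributes $\sum_h\alpha^1_hw[y_h]$ to the score. For an ordinary profile this shifts all scores by the same amount, so $q$ is unchanged. Proposition 3.2 and the bounds on $q$ in Appendix A hold for relaxed profiles with the same proofs.

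The next lemma places unused attention mass on a distant token, much like an attention sink (Xiao et al., 2024).

**Lemma D.1.** *Suppose that an $\varepsilon$-descent of relaxed profiles starts at an ordinary profile, and that the entries of $u_1$ remain distinct along it. Then there is a $3\varepsilon$-descent of ordinary profiles from the same point, with the same heads.*

*Proof.* Let $W'$ be a window for the path, and let $G>W'$. For $B\ge\|\alpha^1\|_1$, replace
$$\alpha^1\ \text{ by }\ \frac{\alpha^1+(B-\|\alpha^1\|_1)\,\delta_G}{B},\qquad u_1\ \text{ by }\ Bu_1,$$
and leave $\beta$ unchanged. The result is an ordinary profile. Up to a common shift, its scores are the relaxed scores plus $(B-\|\alpha^1\|_1)w[y_G]$.

At the starting point all masses equal one. We can therefore raise $B$ continuously from $1$ to a large value, and then follow the path with $B$ fixed.

Let $\mathcal K$ be a compact set of positive kernels. By (1), for $P\in\mathcal K$, the replacement multiplies $N_\alpha[a]$ by
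$$\mathbb E\exp\big((B-\|\alpha^1\|_1)\,w[Y_0]\big),$$
up to a factor $e^{\pm\psi(G-W')}$. While $B$ is being raised, this expectation is the same for all patterns.

Along the rest of the path, the expectation tends to $\Pr_P(w[Y_0]=0)>0$ as $B\to\infty$. The convergence is uniform, because the nonzero entries of $w$ are negative and, by compactness, bounded away from zero. Thus, for large $B$ and $G$, the change in $\log q$ is uniformly small on $\mathcal K$.

The lag-zero scores are unchanged up to constants. So (2) holds for both paths, with $B_0$ independent of $B$, $G$ and $\mathcal K$. Choose $\mathcal K$ first, so that its complement contributes at most $\varepsilon/2$ to either loss. Then choose $B$ and $G$ so that the two losses differ by at most $\varepsilon$ everywhere. ∎

It remains to construct a relaxed descent.

### D.2 Splitting Rows by Output Token

Let $V$ be the finite set of values taken by $w[a]$ as $a$ and $X_1$ vary. For $J\ge0$ and $v\in V$, set
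$$\xi_v=2J(v-\min V),\qquad \omega_v=\frac{e^{-Jv^2}}{\sum_{v'}e^{-Jv'^2}} .$$
Replace each pattern $\alpha$ by copies $\alpha_v$ of frequency $\mu(\alpha)\omega_v$, in which $\alpha_0^1$ is increased by $\xi_v$. Subtract $\log\sum_v\omega_ve^{\xi_vw[a]}$ from $u_0[a]$. This is a valid change of $M$, since the subtracted term depends only on $(X_1,a)$.

In terms of the old numerators,
$$\omega_vN_{\alpha_v}[a]=\chi_v(a)N_\alpha[a],\qquad \chi_v(a)=\frac{e^{-J(w[a]-v)^2}}{\sum_{v'}e^{-J(w[a]-v')^2}} .$$
Since $\sum_v\chi_v(a)=1$, raising $J$ from zero leaves the prediction exactly unchanged.

Fix one original pattern $\alpha$. Write $N_v=N_{\alpha_v}$, $q_v=N_v/\|N_v\|_1$ and $v(a)=w[a]$. As $J\to\infty$, we have $\chi_{v(a)}(b)\to\mathbb 1\{a=b\}$, and hence $q_{v(a)}[a]\to1$.

Also $\chi_{v(a)}(a)\ge1/|V|$, so $q_{v(a)}[a]\ge N_\alpha[a]/(|V|\,\|N_\alpha\|_1)$. By (2) for the original pattern and dominated convergence, we can fix $J$ such that
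$$\mathbb E\max_a\log\frac1{q_{v(a)}[a]}<\varepsilon. \tag{4}$$

Now keep the labels $v(a)$ and the query $u_0$ fixed, and continuously add $\eta\tau(X)$ to $u_1[1]$. For small $\eta$, the entries of $u_1$ keep their order, the loss changes by at most $\varepsilon$, and (4) persists.

The sum $\sum_aw[a]$ changes by $\eta\tau(X)\iota(X)$, where $\iota(X)=1-S$ if token $1$ maximizes $u_1$, and $\iota(X)=1$ otherwise. By Lemma A.1(ii), we can choose $\eta$ so that $\sum_aw[a]$ determines $X$. From now on, $w$, $N_v$ and $q_v$ refer to this perturbed profile.

Define the target prediction
$$q^\circ=\sum_aP(a\mid X)\,q_{v(a)}=\sum_{v\in V}F_v(X,P)\,N_v,\qquad F_v=\frac{\sum_{a:\,v(a)=v}P(a\mid X)}{\|N_v\|_1}.$$
The functions $F_v$ are nonnegative and continuous in $P$. Since $q^\circ[a]\ge P(a\mid X)\,q_{v(a)}[a]$, (4) gives
$$\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,q^\circ\big)<\varepsilon .$$

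### D.3 Choosing the Row Frequencies

For $j\in\mathcal J=\{0,\dots,2S-1\}^{d+1}$, let
$$\varphi_j(X,P)=\mathbb E_Y\exp\Big(\sum_{h=0}^dj_h\,w[Y_h]\Big),\qquad \Phi=\frac{\varphi}{\|\varphi\|_1}.$$

**The map $(X,P)\mapsto\Phi$ is injective.** Since $\varphi_0=1$, the vector $\Phi$ determines $\varphi$. The numbers $\varphi_j$ are mixed moments of the random vector $(e^{w[Y_h]})_{h=0}^d$.

Any two such laws are supported on a common product grid with at most $2S$ values per coordinate. On this grid, the monomials indexed by $\mathcal J$ span all functions. Equal moments therefore give equal laws.

The support of the law determines $\sum_aw[a]$, hence $X$, and hence the injective map $a\mapsto w[a]$. We thus recover the law of $Y_{0:d}$, which determines $P$.

**The new rows.** Fix a compact set $\mathcal K$ of positive kernels. The continuous injection $\Phi$ is a homeomorphism from $[S]^{W+1}\times\mathcal K$ onto its image. By Tietze's extension theorem, $F_v=\tilde F_v\circ\Phi$ on this set, for continuous nonnegative functions $\tilde F_v$ on the simplex over $\mathcal J$.

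For a sequence $\mathbf j=(j^1,\dots,j^D)\in\mathcal J^D$, let $\hat{\mathbf j}$ be its empirical distribution. Obtain $\alpha_{v,\mathbf j}$ from $\alpha_v$ by adding weight $j^i_h$ to head $1$ at lag $iG+h$, for $1\le i\le D$ and $0\le h\le d$. Give this pattern the frequency
$$\mu'(\alpha_{v,\mathbf j})\propto\tilde F_v(\hat{\mathbf j}).$$

By (1), as $G\to\infty$ its numerator converges to $N_v\prod_i\varphi_{j^i}$, uniformly on $\mathcal K$. The limiting total numerator is therefore proportional to
$$\sum_vN_v\sum_{\mathbf j}\tilde F_v(\hat{\mathbf j})\prod_{i=1}^D\Phi_{j^i}.$$
The inner sum is a Bernstein polynomial: it is the mean of $\tilde F_v$ at the empirical distribution of $D$ independent draws from $\Phi$. By Chebyshev's inequality and uniform continuity, it converges uniformly to $\tilde F_v(\Phi)$ as $D\to\infty$. In particular, the frequencies are not all zero for large $D$.

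Choosing $D$ and then $G$ large makes $\log q'$ uniformly within $\varepsilon$ of $\log q^\circ$ on $\mathcal K$, where $q'$ is the prediction under $\mu'$.

The new patterns have the same lag-zero scores as the $\alpha_v$. So (2) holds with $B_0$ independent of $\mathcal K$, $D$ and $G$. Choosing $\mathcal K$ large at the outset, we obtain a relaxed profile with loss at most $H+3\varepsilon$.

This profile has the same $M$ and $\beta$ as the one reached in Section D.2. Proposition 3.2 completes the relaxed descent, and Lemma D.1 turns it into an ordinary one. ∎

## E. Descent with a Bounded Window

We prove the positive part of Theorem 4.2(b). Let $k\ge3$ and $X=X_{1:d}$. Apply Lemma A.1(i) to head $k-1$. Then $e_{X_1}$, $e_{X_2}$ and $\tau(X)$ are all linear in $r_T$. In every key pattern below, heads $l\ge3$ keep attending to lag $l$.

**Tokens as lines.** Take a probability vector $\nu$ on the lags, and points $\xi_h\in[-R,R]$ with $\sum_h\nu_h\xi_h=0$. For vectors $f,g$ that are linear in $r_T$, set
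$$\alpha^1_h=\nu_h\Big(1-\frac{\xi_h}R\Big),\quad \alpha^2_h=\nu_h\Big(1+\frac{\xi_h}R\Big),\quad u_1=\frac{f-Rg}2,\quad u_2=\frac{f+Rg}2 .$$
Both $\alpha^1$ and $\alpha^2$ are probability vectors. The two heads contribute $\sum_h\nu_h\,\ell_{y_h}(\xi_h)$ to the score, where $\ell_a(\xi)=f[a]+\xi g[a]$ is the line of token $a$.

This contribution does not depend on $R$. We may therefore begin the path by raising $R$ to any value needed below. The $k$-gram has $R=1$, $\nu_1=\nu_2=\frac12$, $\xi_1=-1$, $\xi_2=1$, and
$$\ell_a(\xi)=c(1-\xi)\mathbb 1\{a=X_1\}+c(1+\xi)\mathbb 1\{a=X_2\}.$$

**Step 1: every token is on top somewhere.** Put $\bar a=a+S$ and $\lambda_a(\xi)=2\bar a(\xi-1)-\bar a^2$. As $t$ runs from $0$ to $1$, add to $\ell_a$ the term
$$tc\,\lambda_a(\xi)\big(1-\mathbb 1\{a=X_1\}-\mathbb 1\{a=X_2\}\big).$$
Since $\lambda_a<0$ on $[-1,1]$, token $X_1$ stays on top at $-1$ and token $X_2$ stays on top at $1$, each by at least $2c$.

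At $t=1$, take $a\notin\{X_1,X_2\}$ and evaluate the lines at $\xi=1+\bar a$.

- Token $a$ has value $c\bar a^2$.
- Any other $b\notin\{X_1,X_2\}$ has value $c(\bar a^2-(a-b)^2)$.
- If $X_1\ne X_2$, these two tokens have values at most $c(2+\bar a)$. This is less than $c\bar a^2$, because $\bar a\ge3$.
- If $X_1=X_2=b$, this token has value $2c-c\bar b(2\bar a-\bar b)<2c$.

Thus, for every $X$, each token $a$ is the unique top line at some point $\sigma_X(a)$.

**Step 2: the slopes identify the context.** Continuously add $\eta\,\tau(X)\,a$ to $g[a]$. For small $\eta>0$, each token remains the unique top line at $\sigma_X(a)$, and the margins at $\pm1$ remain at least $c$.

Let $\Delta(X)=\max_ag[a]-\min_ag[a]$. The unperturbed slopes are not all equal, since different lines are on top at different points. So for all small $\eta>0$,
$$\Delta(X)=\Delta_0(X)+\eta\,\tau(X)\,(a_+-a_-),$$
where the tokens $a_+\ne a_-$ depend on $X$ but not on $\eta$. By Lemma A.1(ii), we can choose $\eta$ so that $\Delta$ is injective.

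**Step 3: scaling.** Multiply $M$ by a factor that increases from $1$ to a value $\Lambda$ chosen below.

Throughout Steps 1–3, the score of the single existing pattern is a sum over the lags $1,\dots,k-1$. At lag $l$ it prefers $X_l$ to every other token by at least $c/2$. Hence $q$ is a mixture of the laws $\Pr_P(\cdot\mid Y_{1:k-1}=y)$, and the total weight on $y\ne X_{1:k-1}$ is at most $e^{-c/2}/\Pr_P(Y_{1:k-1}=X_{1:k-1})$.

By (2) with $B_0=0$ and dominated convergence, $|L-H_k|\le\varepsilon$ throughout these steps once $c$ is large. This holds uniformly in $\Lambda$.

**Step 4: one pattern for each history.** For $x\in[S]^d$ and $J>0$, define $\alpha_x$ by $\nu_h=1/(d+2)$ for $1\le h\le d+2$, and
$$\xi_h=\sigma_x(x_h)\ \ (h\le d),\qquad \xi_{d+1}=2J\Delta(x),\qquad \xi_{d+2}=-\sum_{h\le d+1}\xi_h .$$
Let $s_{\alpha_x}$ be its score before the scaling of Step 3, and put $b_x=J\Delta(x)^2/(d+2)$. As $J\to\infty$, lags $d+1$ and $d+2$ pick out the largest and the smallest slope, while all other terms stay bounded. Therefore
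$$\max_ys_{\alpha_x}(y)-b_x=\frac{J}{d+2}\Big(\Delta(X)^2-\big(\Delta(x)-\Delta(X)\big)^2\Big)+O(1).$$
Fix $J$ so large that, for every $X$, this expression is maximized only at $x=X$. Under the pattern $\alpha_X$, each lag $h\le d$ has the unique best token $X_h$, and the heads $l\ge3$ agree with this choice. Thus every maximizer $(x,y)$ of $s_{\alpha_x}(y)-b_x$ has $y_{1:d}=X$.

Let $\mu'(\alpha_x)\propto e^{-\Lambda b_x}$. After scaling, the prediction under $\mu'$ is
$$q'[a]\ \propto\ \sum_x\ \sum_{y\in[S]^{d+2}}e^{\Lambda(s_{\alpha_x}(y)-b_x)}\,\Pr\nolimits_P(Y_{1:d+2}=y)\,P(a\mid y_{1:d}).$$
It tends to $P(a\mid X)$ as $\Lambda\to\infty$, and it is always at least $P_{\min}$. For large $\Lambda$ its loss is therefore at most $H+\varepsilon$. Proposition 3.2 completes the descent, and no lag exceeds $d+2=n+1$. ∎

## F. Lower Bounds on the Loss

Throughout this section, $\rho=1/(2S)$.

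### F.1 Translation-Invariant Attention

We prove Theorem 4.2(c). For $k=n$ the constant path suffices, since $L(\Theta_c^n)\to H$ by (2) and dominated convergence. Now consider a single pattern $\alpha$ with $m<d$ heads, and any window $W\ge2d$.

**A history that cannot be isolated.** The $d$ vectors $(\alpha_h^l)_{l\le m}$, for $1\le h\le d$, are linearly dependent. Choose $\sigma\ne0$ with $\sum_{h=1}^d\sigma_h\alpha_h^l=0$ for all $l$. Let $x^*_h=1$ if $\sigma_h>0$, and $x^*_h=2$ otherwise.

For any query, the numbers $\delta_h=\sum_l\alpha_h^l(u_l[1]-u_l[2])$ satisfy $\sum_h\sigma_h\delta_h=0$. Some $h$ therefore has $\sigma_h\ne0$ and $\sigma_h\delta_h\le0$. Switching $x_h^*$ between the tokens $1$ and $2$ does not lower the score.

This switch changes at most $d$ transition factors in the probability of a word $y_{1:W}$, and it does not affect the oldest $d$ tokens. Write
$$q[a]\ \propto\ e^{\bar u_\alpha[a]}\sum_{y\in[S]^d}\nu(y)P(a\mid y),$$
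where $\nu$ is the law of $Y_{1:d}$ tilted by the score at positive lags. If $P_{\min}\ge\rho$, the switched history has weight at least $\rho^d\nu(x^*)$. So for every query,
$$\nu(x^*)\le1-\kappa,\qquad \kappa=\frac{\rho^d}{1+\rho^d}.$$

**Two sets of kernels.** Write $o(p)=\log(p[1]/p[2])$. Let $P^0$ be the uniform kernel. Let $P^*$ agree with $P^0$, except that $P^*(1\mid x^*)=\frac4{3S}$ and $P^*(2\mid x^*)=\frac2{3S}$.

The row $x^*$ of $P^*$ has $o=\log2$. A mixture of rows of $P^*$ with $\nu(x^*)\le1-\kappa$ has $o\in[0,\log2-\Gamma]$, where
$$\Gamma=\log2-\log\frac{4-\kappa}{2+\kappa}>0 .$$
Let $U^0$ and $U^*$ be the sets of kernels whose entries are within a factor $e^{\pm\Gamma/32}$ of those of $P^0$ and $P^*$ respectively. On these sets $P_{\min}\ge\rho$. Moreover, $o$ of any mixture of rows is within $\Gamma/16$ of its value for the same mixture at the central kernel.

The vector $\bar u_\alpha$ is linear in $r_T$. Hence $\bar u_\alpha[1]-\bar u_\alpha[2]=\phi(X_{1:d})+\phi'(\zeta)$, where $\zeta=X_{d+1:W+1}$. Fix $x'\ne x^*$ and put $\Delta=\phi(x^*)-\phi(x')$. The error $\mathcal E(X)=o(q)-o(P(\cdot\mid X))$ satisfies, for every $\zeta$,
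$$\mathcal E(x^*,\zeta)-\mathcal E(x',\zeta)\ \begin{cases}\ge\Delta-\Gamma/4&\text{on }U^0,\\ \le\Delta-3\Gamma/4&\text{on }U^*.\end{cases}$$

Use $U^0$ if $\Delta\ge\Gamma/2$, and $U^*$ otherwise. For every kernel in the chosen set and every $\zeta$, one of the two contexts has $|\mathcal E|\ge\Gamma/8$. At that context, some coordinate of $q$ is wrong by at least $\rho(1-e^{-\Gamma/16})$. Given $\zeta$, the context has probability at least $\rho^d$. Pinsker's inequality gives
$$L-H\ \ge\ 2\rho^{d+2}\big(1-e^{-\Gamma/16}\big)^2\min\{\mathcal P(U^0),\mathcal P(U^*)\}.$$
There are finitely many choices of $x^*$, so this bound is uniform over profiles and windows. ∎

### F.2 Bounded Windows

Fix a window $W\ge d$ and a context $X\in[S]^{W+1}$, and let $x=X_{1:d}$. For $y\in[S]^W$, put $f_a(y)=\sum_\alpha\mu(\alpha)e^{s_\alpha(a,y)}$.

**Lemma F.1.** *Suppose there are a token $a^\circ$, a set $E\subseteq[S]^W$ and a number $0<\kappa\le\rho^{W+1}$ with the following properties.*

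*(i) For all $a$ and $y$, we have $f_a(y)\le F_a:=\sum_{y'\in E}f_a(y')$.*

*(ii) Whenever all entries of $P$ other than $P(a^\circ\mid x)$ exceed $\rho$, the word $X$ and the words $(a^\circ,y)$, $y\in E$, each have probability at least $\kappa$.*

*Then $L\ge H+\delta$, where $\delta>0$ depends only on $\kappa$, $n$, $S$ and the prior.*

*Proof.* By (i), $N[a]\le F_a$ for all $a$. Put $\vartheta=F_{a^\circ}/\sum_aF_a$, which does not depend on $P$.

Suppose $\vartheta\le\kappa\rho/2$, and consider the kernels with $P_{\min}>\rho$. Every word of length $W+1$ then has probability at least $\kappa$, so $N[a]\ge\kappa F_a$ for all $a$. Hence $q[a^\circ]\le\vartheta/\kappa\le\rho/2$, while $P(a^\circ\mid x)>\rho$.

Suppose instead $\vartheta>\kappa\rho/2$. Consider the kernels with $P(a^\circ\mid x)<\kappa^2\rho/4$ and all other entries above $\rho$. By (ii), $q[a^\circ]\ge\kappa\vartheta>\kappa^2\rho/2$.

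In either case the error is at least $\kappa^2\rho/4$, at a context of probability at least $\kappa$, on a nonempty open set of kernels. For a given $\kappa$, only finitely many such sets arise. Pinsker's inequality concludes the proof. ∎

**The negative part of Theorem 4.2(b).** Let $m=1$. Take $X=(2,1,\dots,1)$ and $a^\circ=1$, and let $b$ maximize the query $u_1$ at this context. Attention weights are nonnegative, so the score of every pattern is maximized by the history $(b,\dots,b)$. Thus (i) holds with $E=\{(b,\dots,b)\}$.

In chronological order, the words in (ii) are $1^W2$ and $b^W1$. The exceptional transition emits a $1$ immediately after the pair $12$. This never happens while generating $221^W2$ or $22b^W1$, whatever precedes them. So (ii) holds with $\kappa=\rho^{W+3}$, and Lemma F.1 applies. ∎

**Proof of Proposition 4.5.** Say that $\alpha$ *recognizes* $x\in\{1,2\}^d$ if there is $v\in\mathbb R^m$ such that $\sum_l\alpha_h^lv_l$ is positive when $x_h=1$ and negative when $x_h=2$. Any $d$ hyperplanes through the origin cut $\mathbb R^m$ into at most $2\sum_{i<m}\binom{d-1}{i}$ regions (Cover, 1965). Each pattern recognizes at most this many histories. If $p$ is below the stated bound, some $x$ is recognized by no pattern.

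Take a de Bruijn cycle, that is, a cyclic sequence containing each word of $[S]^d$ exactly once. Let $X$ be $x$ extended by the token that precedes it on the cycle. Let $a^\circ$ differ from the token that follows $x$ on the cycle, and let $E=[S]^d\setminus\{x\}$.

Put $v_l=u_l[1]-u_l[2]$. Since $x$ is not recognized, for each pattern there is a coordinate of $x$ whose switch does not lower the score, whatever the token at lag zero. Summing over patterns gives $f_a(x)\le F_a$, which proves (i).

Under the hypothesis of (ii), every transition on the cycle has probability above $\rho$. Some history has stationary probability at least $S^{-d}$. Following the cycle from it shows that every history has probability at least $S^{-d}\rho^{S^d-1}$. Each word in (ii) extends a history by one non-exceptional transition. So (ii) holds with $\kappa=S^{-d}\rho^{S^d}$, and Lemma F.1 gives $\inf L>H$. ∎
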